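\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}

\title{A short convergence analysis of stochastic gradient descent with adaptive preconditioning for non-convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A good preconditioner should remove the Lipschitz constant of the gradient from the convergence rate of a gradient method. The main theorem of Pasechnyuk, Gasnikov and Tak\'a\v{c} states such a rate for non-convex functions, biased stochastic gradients and averaged Hessian approximations. As printed, the theorem is false. We give a half-page proof of a corrected statement, which keeps the algorithm, the largest admissible step size and the decreasing term of the rate. The proof uses the optimality condition of a single step twice and then telescopes. Each correction is justified by a one-dimensional counterexample.
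\end{abstract}

\section{Introduction}

For background on preconditioning and its relation to Newton-type methods, we refer to \cite{pgt,pgt22}. Our subject is the problem
\begin{equation} \label{eq:problem}
    \min_{x \in Q} f(x)
\end{equation}
and methods which, in the absence of constraints, take the steps
\begin{equation*}
    x_{t+1} = x_t - \alpha_t P_t^{-1} g_t.
\end{equation*}
Here $g_t$ estimates the gradient and $P_t$ estimates the Hessian. Pasechnyuk, Gasnikov and Tak\'a\v{c} \cite[Theorem~1]{pgt} state a non-convex rate for such a method in terms of the Lipschitz constant of the Hessian and the error of $P_t$. We know of no proof other than theirs. Their statement cannot be proved verbatim, so this paper both corrects it and simplifies its proof.

The tools we use are known. Absorbing a cubic remainder into a quadratic term, with a coefficient of order $\sqrt{M\|g\|}$, is the idea of gradient regularisation due to Mishchenko \cite{mishchenko} and Doikov and Nesterov \cite{doikov}; see \cite{hanzely} for a version with step sizes. Our two uses of the optimality condition correspond to Lemmas~1 and~3 of Ghadimi, Lan and Zhang \cite{glz}. Stationarity on $Q$ is measured through the forward--backward envelope \cite{patrinos}, as in \cite{karimi,fatkhullin}. Without constraints, the resulting descent inequality is the usual one for biased gradients, cf.\ \cite{ajalloeian,pgt22}. A supplementary result replaces a step size correlated with the gradient sample by an uncorrelated one, a device of Ward, Wu and Bottou \cite{ward}. None of these works is needed to check the proofs.

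\section{Theory}

We work in the setting of \cite{pgt}. The set $Q$ in \eqref{eq:problem} is a non-empty closed convex subset of a Hilbert space $E$. For a self-adjoint positive-definite $P \colon E \to E^*$, write $\|h\|_P^2 = \langle Ph, h\rangle$ and $(\|g\|_P^*)^2 = \langle g, P^{-1} g\rangle$. The function $f \in C^2(Q,\mathbb{R})$ has a minimiser $x^*$ and satisfies
\begin{equation} \label{eq:taylor}
    f(x+h) \leqslant f(x) + \langle \nabla f(x), h\rangle + \frac12 \langle \nabla^2 f(x) h, h\rangle + \frac{M}{6}\|h\|_{\cT(x)}^3, \qquad x,\ x+h \in Q,
\end{equation}
with $M \geqslant 0$ and positive-definite $\cT(x)$. The gradient oracle $g$ may be biased, the Hessian oracle $H$ is positive-definite, and for all $x \in Q$
\begin{equation} \label{eq:oracles}
    \Ex\big[(\|g(x,\xi) - \nabla f(x)\|^*)^2\big] \leqslant \sigma_g^2, \qquad \Ex\big[\|H(x,\eta) - \nabla^2 f(x)\|_{op}^2\big] \leqslant \sigma_H^2 .
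\end{equation}

Stochastic gradient descent with linear averaged preconditioning (SGD with LAP) starts from $x_0 \in Q$ and a positive-definite $P_{-1}$. For $t = 0, \dots, T-1$, it draws fresh independent samples $\xi_t, \eta_t$ and, with $\alpha_t > 0$ and $\beta_t \in [0,1]$, sets
\begin{gather}
    \nonumber g_t = g(x_t,\xi_t), \qquad P_t = (1-\beta_t) P_{t-1} + \beta_t H(x_t,\eta_t),\\
    \label{eq:step} x_{t+1} = \arg\min_{x \in Q} \Big\{ \alpha_t \langle g_t, x - x_t\rangle + \frac12 \|x - x_t\|_{P_t}^2 \Big\}.
\end{gather}
It returns $x_\tau$, where, given the run, $\tau = t$ with probability $\alpha_t / \sum_k \alpha_k$. We write $\Ex_\tau$ for the average over $\tau$ alone and $\Ex$ for the full expectation.

The quality of $P_t$ is described by numbers $\mu_t > 0$ and $\Delta_t, \sigma_T \geqslant 0$ such that
\begin{gather}
    \label{eq:params} \lambda_{\min}(P_t) \geqslant \mu_t, \qquad \Delta_t \leqslant \sigma_H/\mu_0,\\
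    \label{eq:curv} \nabla^2 f(x_t) \preceq (1+\Delta_t) P_t, \qquad \cT(x_t) \preceq (1+\Delta_t+\sigma_T) P_t .
\end{gather}
The theorem in \cite{pgt} assumes that $\Delta_t$ decreases from $\Delta_0 = \sigma_H/\mu_0$, but leaves the meaning of $\Delta_t$ and $\sigma_T$ to its proof. There, $\Delta_t$ bounds the relative distance from $P_t$ to $\nabla^2 f(x_t)$, and $\Delta_t + \sigma_T$ is used as a bound on the relative distance to $\cT(x_t)$ \cite[(19), (22)]{pgt}. Condition \eqref{eq:curv} is the one-sided form in which these bounds are applied. Finally, put
\begin{gather*}
    F = f(x_0) - f(x^*), \qquad r_t = \|g_t\|_{P_t}^*, \qquad e_t = \|g_t - \nabla f(x_t)\|_{P_t}^*,\\
    \bar\alpha_t = \frac{1}{1 + \Delta_t + (2+\Delta_t+\sigma_T)\sqrt{M r_t}}, \qquad
    \Lambda = 1 + \frac{\sigma_H}{\mu_0} + \Big(2 + \frac{\sigma_H}{\mu_0} + \sigma_T\Big)\sqrt{MB},
\end{gather*}
where $B$ is $\max_t r_t$ or any upper bound on it. By \eqref{eq:params}, $\bar\alpha_t \geqslant 1/\Lambda$.

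In this notation, \cite[Theorem~1]{pgt} asserts that if $\alpha_t \leqslant \bar\alpha_t$, $\beta_0 = 1$, the sequence $\Delta_t$ is decreasing, and
\begin{equation} \label{eq:mu}
    \frac{1}{\mu_t} - \frac{1}{\mu_{t-1}} > \frac{M \alpha_{t-1} r_{t-1} (1+\sigma_T^{1/2})}{\Delta_{t-1}},
\end{equation}
then
\begin{equation} \label{eq:claim}
    \Ex\big[(\|\nabla f(x_\tau)\|_{P_\tau}^*)^2\big] \leqslant \frac{2F\Lambda}{T} + \frac{3\sigma_g^2}{\Ex_\tau[\mu_\tau]} .
\end{equation}
The gradient need not vanish at a constrained minimiser, so for general $Q$ we replace its norm by the number $G_t \geqslant 0$ defined by
\begin{equation} \label{eq:G}
    G_t^2 = -\frac{2}{\alpha_t} \min_{h \in Q - x_t} m_t(h), \qquad m_t(h) = \langle \nabla f(x_t), h\rangle + \frac{1}{2\alpha_t}\|h\|_{P_t}^2 .
\end{equation}
It vanishes exactly when $x_t$ is first-order stationary for \eqref{eq:problem}. Moreover, $G_t = \|\nabla f(x_t)\|_{P_t}^*$ whenever $x_t - \alpha_t P_t^{-1}\nabla f(x_t) \in Q$, and in particular when $Q = E$.

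\begin{theorem}[Rate of SGD with LAP, random iterate] \label{th:main}
Assume \eqref{eq:taylor}--\eqref{eq:curv} and $\alpha_t \leqslant \bar\alpha_t$ for all $t$. Then every run satisfies
\begin{equation} \label{eq:path}
    \Ex_\tau[G_\tau^2] \leqslant \frac{2F}{\sum_k \alpha_k} + \Ex_\tau[e_\tau^2].
\end{equation}
Suppose also that $\sum_k \alpha_k \geqslant T/\Lambda$, as is the case for $\alpha_t = \bar\alpha_t$, and that one of the following holds:
\begin{enumerate}
    \item[(a)] the step sizes are non-random, and each $\mu_t$ is determined before $\xi_t$ is drawn;
    \item[(b)] $\|g_t - \nabla f(x_t)\|^* \leqslant \sigma_g$ almost surely for all $t$.
\end{enumerate}
Then
\begin{equation} \label{eq:rate}
    \Ex[G_\tau^2] \leqslant \frac{2F\,\Ex[\Lambda]}{T} + \sigma_g^2\, \Ex\Big[\frac{1}{\mu_\tau}\Big].
\end{equation}
If all $\mu_t$ lie in a fixed interval $[\nu, 9\nu]$, the last term is at most $3\sigma_g^2/\Ex[\mu_\tau]$.
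\end{theorem}

For $Q = E$ and non-random $B$ and $\mu_t$, the last assertion is exactly \eqref{eq:claim}. Case (a) corresponds to the listing of the algorithm in \cite{pgt}, which takes the step sizes as input. Case (b) lets them depend on the samples in any way.

There remains the choice $\alpha_t = \bar\alpha_t$ with only the second-moment bound \eqref{eq:oracles}. Here \eqref{eq:claim} can fail, because the output rule may favour iterations with large errors (Example~\ref{ex:corr}). The following supplement, which is not needed for Theorem~\ref{th:main}, shows that the best iterate still attains the rate.

\begin{theorem}[Rate of SGD with LAP, best iterate] \label{th:best}
Assume \eqref{eq:taylor}--\eqref{eq:curv}, $Q = E$, $\alpha_t = \bar\alpha_t$ and $\mu_t \geqslant \mu > 0$. Let $B$, $\mu_0$ and $\mu$ be non-random, and let $\beta_t$ and $\Delta_t$ be determined by $\xi_0,\dots,\xi_{t-1}$ and $\eta_0,\dots,\eta_t$. Then
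\begin{equation*}
    \Ex\Big[\min_{0 \leqslant t < T} (\|\nabla f(x_t)\|_{P_t}^*)^2\Big] \leqslant \frac{2F\Lambda}{T} + \frac{2\sigma_g^2}{\mu}.
\end{equation*}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:proofs}.

\section{Examples}

Each example below satisfies the printed hypotheses of \cite[Theorem~1]{pgt} and violates \eqref{eq:claim}. It does so even if the left side of \eqref{eq:claim} is read as the square of an expectation, which is smaller.

Throughout, $E = \mathbb{R}$, $f(x) = x^2/2$, $\cT \equiv 1$, $\sigma_T = 0$, $\beta_t = 1$ and $\Delta_t = 1/(t+1)$. Unless an example changes them, the other data are
\begin{gather*}
    Q = \mathbb{R}, \quad M = 0, \quad T = 4, \quad x_0 = 1, \quad \alpha_t = 1/2,\\
    g = f', \quad H \equiv 1, \quad \sigma_g = 1/10, \quad \sigma_H = \mu_0 = 1, \quad \mu_t \in (1/2, 1] \text{ for } t \geqslant 1.
\end{gather*}
The sequence $\mu_t$ is always strictly decreasing. When $M = 0$, this gives \eqref{eq:mu}, and we have $\Lambda = 2$. In all examples except Example~\ref{ex:delta}, the two-sided bound $|f'' - P_t| \leqslant \Delta_t P_t$ holds, and hence so does \eqref{eq:curv}.

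\begin{example}[Constraints require a different measure] \label{ex:constr}
Let $Q = [1,2]$. Then $x_t = x^* = 1$ for all $t$. The left side of \eqref{eq:claim} is $1$, and the right side is at most $0.06$.
\end{example}

\begin{example}[The step sizes need a lower bound]
Let $\alpha_t = \alpha \to 0$. The left side tends to $1$, and the right side is at most $0.56$. The proof in \cite[(27)]{pgt} tacitly takes the largest step size.
\end{example}

\begin{example}[Condition \eqref{eq:curv} has to be assumed] \label{ex:delta}
The proof in \cite{pgt} also attempts to deduce from \eqref{eq:mu} that the relative error of $P_t$ has a decreasing bound. No such deduction is possible. Let $H(1) = 1$, let $H(x) = 1/4$ for $x \neq 1$, and take $\mu_t \in (1/8, 1/4]$ for $t \geqslant 1$. The iterates are $1, \frac12, -\frac12, \frac12$. The left side is $1$, and the right side is at most $0.74$.
\end{example}

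\begin{example}[The noise term must average $1/\mu_t$]
Let $T = 20$, $x_0 = 2$, $g(x) = x - 1$, $\sigma_g = 1$ and $H(2) = \sigma_H = \mu_0 = 200$. For $t \geqslant 1$ we have $x_t \in (1,2)$ and $P_t = 1$, so the left side is at least $0.95^2 > 0.9$. Since $\Ex_\tau[\mu_\tau] \geqslant 10$, the right side is at most $0.4 + 0.3$.
\end{example}

\begin{example}[A condition such as (a) or (b) is needed] \label{ex:corr}
Let $M = n^4$, $T = n^3$ and $\alpha_t = \bar\alpha_t$, with $n \to \infty$. On $I = (1/2, 1]$, let $g(x,\xi)$ be $0$ with probability $1/100$ and $x$ otherwise. Outside $I$, let it be $x + 1/10$ for $x \geqslant 0$ and $x - 1/10$ for $x < 0$. This oracle satisfies \eqref{eq:oracles}.

A step has length $\alpha_t |g_t| \leqslant \sqrt{|g_t|}/(2n^2)$. By induction, $x_t \in [-1/2, 1]$ and $|g_t| \leqslant 1$, and the first $n^2$ iterates lie in $I$. With probability tending to one, at least $n^2/200$ of them have $g_t = 0$, and hence $\alpha_t \geqslant 1/2$. The iterates outside $I$ have $|g_t| \geqslant 1/10$, so their step sizes sum to at most $n^3\sqrt{10}/(2n^2) \leqslant 2n$. Thus $x_\tau \in I$ with probability tending to one. The left side is at least $1/4 - o(1)$, and the right side is at most $(2+3n^2)/n^3 + 0.06$.

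It remains to arrange \eqref{eq:mu}. Give $\mathbb{R}$ the norm $|x|/\sqrt{\varepsilon}$, and accordingly multiply $\mu_t$, $\sigma_H$ and $\sigma_g^2$ by $\varepsilon$. The run and both sides of \eqref{eq:claim} are unchanged. The left side of \eqref{eq:mu} is multiplied by $1/\varepsilon$, while its right side stays at most $n^7$. So \eqref{eq:mu} holds for small $\varepsilon$.
\end{example}

\section{Discussion}

The proof in \cite{pgt} compares the actual step with an auxiliary unconstrained one. It uses three projection lemmas, a lemma on the cubic term, the roots of a quadratic polynomial, a harmonic mean bound, summation by parts and a recursion for the error of $P_t$. The present proof works with the actual step and needs none of these auxiliary results. Apart from the corrections in Examples~\ref{ex:constr}--\ref{ex:corr}, it changes the statement in two ways:
\begin{enumerate}
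    \item condition \eqref{eq:mu}, the monotonicity of $\Delta_t$ and the requirement $\beta_0 = 1$ are dropped;
    \item the coefficient of the gradient error falls from $3$ in \cite[(25)]{pgt} to $1$ in \eqref{eq:path}, for every closed convex $Q$.
\end{enumerate}

We do not prove the separate convex rate \cite[Theorem~2]{pgt}, which also needs correction. For $M = \sigma_T = 0$ and $\sigma_g = \sigma_H = \mu = 1$, its step sizes are at most $c/\sqrt{T}$ for a constant $c$. Its bound on the objective gap is then $O(T^{-1/2} + (1+B^{3/4})R^2/T)$, where $R = \|x_0 - x^*\|_{P_0}$. Take $f(x) = x^2/(2\sqrt{T})$, $x_0 = \sqrt{T}$, $g = f'$, $\cT = f''$, $H \equiv 1$ and $\beta_t = 1$. Then $B = 1$ and $R^2 = T$, so the bound is $O(1)$. However, for large $T$ all iterates satisfy $x_t \geqslant (1-c/T)^T x_0$, so the gap has order $\sqrt{T}$.

\appendix
\section{Proofs} \label{app:proofs}

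\begin{lemma}[Descent in one step] \label{lem:descent}
If \eqref{eq:taylor} and \eqref{eq:curv} hold and $\alpha_t \leqslant \bar\alpha_t$, then
\begin{equation} \label{eq:descent}
    \alpha_t (G_t^2 - e_t^2) \leqslant 2\big(f(x_t) - f(x_{t+1})\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $s = x_{t+1} - x_t$. The optimality condition for \eqref{eq:step} is
\begin{equation} \label{eq:opt}
    \langle g_t + \alpha_t^{-1} P_t s,\ h - s\rangle \geqslant 0 \qquad \text{for all } h \in Q - x_t.
\end{equation}
With $h = 0$, the Cauchy--Schwarz inequality gives $\|s\|_{P_t} \leqslant \alpha_t r_t$. Put $c = 2 + \Delta_t + \sigma_T$ and $u = c\sqrt{M r_t}$, so that the step size condition reads $\alpha_t(1 + \Delta_t + u) \leqslant 1$. Since $\cT(x_t) \preceq cP_t$ and $c^{3/2} \leqslant c^2$,
\begin{equation*}
    M\|s\|_{\cT(x_t)}^3 \leqslant M c^2 \|s\|_{P_t}^3 \leqslant \alpha_t u^2 \|s\|_{P_t}^2 \leqslant u \|s\|_{P_t}^2 .
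\end{equation*}
Hence \eqref{eq:taylor} and \eqref{eq:curv} give
\begin{equation*}
    f(x_{t+1}) - f(x_t) \leqslant \langle \nabla f(x_t), s\rangle + \frac{1 + \Delta_t + u}{2}\|s\|_{P_t}^2 \leqslant m_t(s).
\end{equation*}
Now let $h$ be the minimiser in \eqref{eq:G}. Expanding the quadratic $m_t$ at $s$,
\begin{align*}
    m_t(h) - m_t(s) &= \langle \nabla f(x_t) + \alpha_t^{-1} P_t s,\ h - s\rangle + \frac{\|h-s\|_{P_t}^2}{2\alpha_t}\\
    &\stackrel{\eqref{eq:opt}}{\geqslant} -e_t \|h-s\|_{P_t} + \frac{\|h-s\|_{P_t}^2}{2\alpha_t} \geqslant -\frac{\alpha_t}{2} e_t^2 .
\end{align*}
As $m_t(h) = -\alpha_t G_t^2/2$, the last two displays give \eqref{eq:descent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main} via telescoping]
Sum \eqref{eq:descent} over $t$, use $f(x_T) \geqslant f(x^*)$, and divide by $\sum_k \alpha_k$. This gives \eqref{eq:path}.

Under the further hypotheses, the first term on the right of \eqref{eq:path} is at most $2F\Lambda/T$. For the second term, note that $e_t^2 \leqslant (\|g_t - \nabla f(x_t)\|^*)^2/\mu_t$. In case (b), this is at most $\sigma_g^2/\mu_t$. In case (a), conditioning on $x_t$ and $\mu_t$ and applying \eqref{eq:oracles} gives $\Ex[e_t^2] \leqslant \sigma_g^2\,\Ex[1/\mu_t]$, and $\tau$ is independent of the run. In both cases $\Ex[e_\tau^2] \leqslant \sigma_g^2\,\Ex[1/\mu_\tau]$, which proves \eqref{eq:rate}.

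Finally, $\mu_\tau \in [\nu, 9\nu]$ implies $\mu_\tau + 9\nu^2/\mu_\tau \leqslant 10\nu$. Taking expectations and using $ab \leqslant (a+b)^2/4$ gives Kantorovich's bound $\Ex[\mu_\tau]\,\Ex[1/\mu_\tau] \leqslant 25/9 < 3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:best} via uncorrelated weights]
Here $G_t = \|\nabla f(x_t)\|_{P_t}^*$, so $|e_t - G_t| \leqslant r_t \leqslant e_t + G_t$. Define $w_t$ by the formula for $\bar\alpha_t$, with $\min\{2G_t, B\}$ in place of $r_t$. Then $1/\Lambda \leqslant w_t \leqslant 1$. We claim that
\begin{equation} \label{eq:weights}
    (\alpha_t - w_t)(e_t^2 - G_t^2) \leqslant w_t e_t^2 .
\end{equation}
If $e_t \leqslant G_t$, then $r_t \leqslant \min\{2G_t, B\}$, so $\alpha_t \geqslant w_t$ and the left side is non-positive. If $e_t > G_t$, then $r_t \geqslant e_t - G_t > 0$ and
\begin{equation*}
    \frac{\alpha_t}{w_t} \leqslant \max\Big\{1, \sqrt{2G_t/r_t}\Big\} \leqslant 1 + \frac{G_t}{2r_t}.
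\end{equation*}
The left side is then at most $w_t G_t(e_t + G_t)/2 \leqslant w_t e_t^2$, which proves the claim.

Adding \eqref{eq:weights} to \eqref{eq:descent} and rearranging gives
\begin{equation*}
    w_t (G_t^2 - 2e_t^2) \leqslant 2\big(f(x_t) - f(x_{t+1})\big).
\end{equation*}
Put $Z_t = G_t^2 - 2\sigma_g^2/\mu$. Let $\kappa$ be the first $t$ with $Z_t \leqslant 0$, or $T$ if there is none. The factor $w_t \mathbf{1}\{t < \kappa\} \in [0,1]$ is determined by $\xi_0,\dots,\xi_{t-1}$ and $\eta_0,\dots,\eta_t$. Given these samples, $e_t^2$ has mean at most $\sigma_g^2/\mu$. Summing the last display over $t < \kappa$ and taking expectations therefore gives
\begin{equation*}
    \Ex\Big[\sum_{t < \kappa} w_t Z_t\Big] \leqslant 2F .
\end{equation*}
The sum is at least $(T/\Lambda)\min_t Z_t$. Indeed, it is always non-negative, and if $\min_t Z_t > 0$ it has $T$ terms, each with $w_t \geqslant 1/\Lambda$. Thus $\Ex[\min_t Z_t] \leqslant 2F\Lambda/T$, as required.
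\end{proof}

\end{document}
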